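\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\SD}{\widetilde{\Sigma}[\bx]_{2d}}

\title[Affine minorants and exact SOCP relaxations]{Affine minorants and exact SOCP relaxations for first-order SDSOS-convex semi-algebraic programs}
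\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C23; 90C25; 90C46}
\keywords{Second-order cone programming; SDSOS polynomials; affine minorants; strong duality.}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the theorem of Yang, Jiao and Lee (arXiv:2509.07418) that first-order SDSOS-convex semi-algebraic programs have exact second-order cone relaxations, from which optimal solutions can be read off.
The proof applies one elementary separation lemma to three families of affine functions.
These applications replace the Farkas-type lemma for conjugate functions, the minimax theorem, the existence theorem for minimizers of convex polynomials, and the duality theorem of conic programming.
The proof also shows that solutions can be recovered without the closed cone assumption.
Finally, we deduce the corresponding result in robust optimization.
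\end{abstract}

\maketitle

\section{Introduction}\label{sect:1}
Consider the problem
\begin{align*}
\inf_{\bx\in\R^n}\{f_0(\bx)\colon f_i(\bx)\le0,\ i=1,\ldots,m\}
\end{align*}
with real-valued convex data.
For some classes of data, one conic program of known size delivers both its value and its solutions.
Lasserre~\cite{Lasserre} showed this for the SOS-convex polynomials of Helton and Nie~\cite{HN}, and Chieu et al.~\cite{Chieu} passed to a class of nonsmooth suprema of such polynomials.
In both cases the conic program is semidefinite.

A second-order cone programming (SOCP) counterpart of this theory starts from the scaled diagonally dominant sums of squares (SDSOS) of Ahmadi and Majumdar~\cite{AM}.
Chuong et al.~\cite{CJL} treated first-order SDSOS-convex polynomials, and Yang, Jiao and Lee~\cite{YJL} treated their suprema.
The main result of \cite{YJL} has two parts, Theorems~4.1 and~4.2 there.
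Under a closed cone assumption {\bf (A1)}, an SOCP relaxation attains the optimal value of the problem.
If a strict feasibility assumption {\bf (A2)} is added, the dual SOCP has the same value, and its solutions yield solutions of the problem.

\subsection{Motivations}
Besides a Jensen-type inequality, the known route to this result uses four separate tools.
\begin{itemize}
\item[(a)] A Farkas-type lemma for epigraphs of conjugate functions produces multipliers for the constraints. See \cite[Lemma~4.1]{YJL}, which relies on \cite[Lemma~3.1]{YJL24} and \cite{JL}.
\item[(b)] The minimax theorem replaces the nonsmooth objective by one polynomial. See \cite[Theorem~4.1]{Chieu} and Remark~\ref{rem:minimax} below.
\item[(c)] A representation theorem \cite[Proposition~5.3]{CJL} shows that the nonnegative Lagrangian is SDSOS. The usual argument for such theorems expands the polynomial at a minimizer, whose existence is a theorem of Belousov and Klatte~\cite{BK}.
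\item[(d)] Strong duality for conic programs lifts feasible points to the dual SOCP.
\end{itemize}
Each of these steps is used to show that a constant belongs to a certain set of affine functions.
Our aim is to work with these sets directly.

\subsection{Contributions}
\begin{itemize}
\item We prove both theorems of \cite{YJL} from one lemma (Lemma~\ref{lem:env}). One application of it replaces (a) and (b) together, a second replaces (c) and needs no minimizer, and a third replaces (d). We quote only two results: the strict separation of a point from a closed convex set, and the description of scaled diagonally dominant matrices that makes the relaxations SOCP problems (Proposition~\ref{prop:sdd}).
\item We prove the second theorem independently of the first. As a result, the exactness of the dual SOCP and the recovery of solutions need only {\bf (A2)}.
\end{itemize}
The lemma itself is classical (see Remark~\ref{rem:credit}).
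The simplification comes from the choice of the sets to which it is applied.

Section~\ref{sect:2} fixes the notation, and Section~\ref{sect:3} proves the lemma.
The two theorems are proved in Section~\ref{sect:4} and applied to robust optimization in Section~\ref{sect:5}.
Section~\ref{sect:6} concludes.

\section{Notation and preliminaries}\label{sect:2}
Fix integers $n,d\ge1$.
We write $\R[\bx]_{2d}$ for the real polynomials of degree at most $2d$ in $\bx=(x_1,\ldots,x_n)$, and $\lceil\bx\rceil_d$ for the vector of the $s(n,d)$ monomials of degree at most $d$.
A vector $\bw=(w_\alpha)_{|\alpha|\le2d}$ determines a linear functional $L_\bw$ on $\R[\bx]_{2d}$ by $L_\bw(\bx^\alpha)=w_\alpha$, and a moment matrix $\M_d(\bw)=(w_{\alpha+\beta})_{|\alpha|,|\beta|\le d}$.
All our spaces have finite dimension, so convergence and boundedness of sequences of polynomials can be tested pointwise.
An inequality between functions holds on the whole space unless a set is specified.
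The function $\delta_K$ equals $0$ on the set $K$ and $+\infty$ elsewhere.

The space $S^q$ of symmetric $q\times q$ matrices carries the inner product $\langle X,Z\rangle={\rm tr}(XZ)$.
A matrix $X\in S^q$ is \emph{diagonally dominant} if $X_{rr}\ge\sum_{s\ne r}|X_{rs}|$ for every $r$, and \emph{strictly} so if all these inequalities are strict.
It is \emph{scaled diagonally dominant}, written $X\in S^q_{sdd}$, if $DXD$ is diagonally dominant for some diagonal matrix $D$ with positive diagonal.

\begin{proposition}[{\cite{Boman}; see also \cite[Lemma~3.8]{AM}}]\label{prop:sdd}
The set $S^q_{sdd}$ consists of the finite sums of matrices $\bv\bv^T$, where each $\bv\in\R^q$ has at most two nonzero entries.
\end{proposition}

Thus $S^q_{sdd}$ is a convex cone.
Its dual cone $(S^q_{sdd})^*$ consists of the matrices $Z$ whose principal submatrices of order at most two are positive semidefinite.
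In \cite{YJL} this condition is written in the equivalent form
\begin{align}\label{eq:soc}
\|(2Z_{rs},\,Z_{rr}-Z_{ss})\|\le Z_{rr}+Z_{ss},\quad 1\le r<s\le q,
\end{align}
which is to be read as $Z\ge0$ when $q=1$.

\begin{definition}[SDSOS polynomial \cite{AM}]
A polynomial is \emph{SDSOS} if it is a sum of squares of polynomials with at most two terms each.
The SDSOS polynomials in $\R[\bx]_{2d}$ form a convex cone, denoted by $\SD$.
\end{definition}

Leading forms of squares cannot cancel, so the polynomials being squared have degree at most $d$.
Hence
\begin{align}\label{eq:gram}
\SD=\big\{\lceil\bx\rceil_d^TQ\lceil\bx\rceil_d\colon Q\in S^{s(n,d)}_{sdd}\big\}.
\end{align}
We need the following standard facts.

\begin{lemma}\label{lem:closed}
\begin{itemize}
\item[{\rm (i)}] If a linear map $\pi$ vanishes at no nonzero point of a closed cone, then the image of that cone is closed.
\item[{\rm (ii)}] The cones $S^q_{sdd}$ and $\SD$ are closed.
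\end{itemize}
\end{lemma}
\begin{proof}
(i) By compactness of the unit sphere, $\|\pi(v)\|\ge c\|v\|$ on the cone for some $c>0$.
So if $\pi(v_k)$ converges, with $v_k$ in the cone, then a subsequence of $(v_k)$ converges in the cone.

(ii) We have $S^1_{sdd}=\R_+$.
For $q\ge2$, the cone $S^q_{sdd}$ is the image of a product of $2\times2$ positive semidefinite cones under the map that pads the blocks with zeros and adds them.
By \eqref{eq:gram}, $\SD$ is in turn a linear image of $S^{s(n,d)}_{sdd}$.
Part (i) applies to both maps, since a sum of positive semidefinite matrices, or of squares, is zero only if every term is.
\end{proof}

Let $T_\bu g(\bx):=g(\bu)+\langle\nabla g(\bu),\bx-\bu\rangle$ be the tangent of a polynomial $g$ at $\bu$.

\begin{definition}[first-order SDSOS-convex polynomial \cite{CJL}]
A polynomial $g$ is \emph{first-order SDSOS-convex} if $g(\bx)-T_\bu g(\bx)$ is SDSOS as a polynomial in $(\bx,\bu)$.
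\end{definition}

These polynomials form a convex cone, because $T_\bu g$ is linear in $g$.
Giving $\bu$ a numerical value does not increase the number of terms of a polynomial.
So every first-order SDSOS-convex $g\in\R[\bx]_{2d}$ satisfies (cf.\ \cite{CJL})
\begin{align}\label{eq:tangent}
g-T_\bu g\in\SD\quad\text{for all }\bu\in\R^n.
\end{align}
In particular $T_\bu g\le g$, with equality at $\bu$.

\section{Lower families of affine functions}\label{sect:3}
This section contains the separation lemma and the first of its three applications.

\begin{definition}[lower family]
A \emph{lower family} on $\R^N$ is a nonempty convex set $\cA$ of affine functions such that $a-t\in\cA$ whenever $a\in\cA$ and $t\ge0$.
Its \emph{envelope} is the function $\bx\mapsto\sup_{a\in\cA}a(\bx)$.
\end{definition}

\begin{lemma}\label{lem:env}
Let $\cA$ be a closed lower family whose envelope $F$ is finite at some point $\widehat\bx$.
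Then $\cA$ contains every constant function $\gamma$ with $\gamma\le F$.
\end{lemma}
\begin{proof}
If $\gamma\notin\cA$, there is a linear functional $\Lambda$ on the space of affine functions with $\sup_{a\in\cA}\Lambda(a)<\gamma\Lambda(1)$.
Since $\cA$ is stable under subtracting positive constants, $\Lambda(1)\ge0$.
Since $F(\widehat\bx)$ is finite, the strict inequality survives when we add to $\Lambda$ a small positive multiple of evaluation at $\widehat\bx$.
After rescaling, we may therefore assume $\Lambda(1)=1$.
But then $\Lambda$ is evaluation at $\bu:=(\Lambda(x_1),\ldots,\Lambda(x_N))$, and so $F(\bu)<\gamma$.
\end{proof}

\begin{remark}\label{rem:credit}
Lemma~\ref{lem:env} is a form of the biconjugation theorem \cite[Section~12]{Rock}.
Replacing convex constraints by their affine minorants is also a known device in the study of infinite inequality systems; see, e.g., \cite{DGL}.
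\end{remark}

We first obtain \cite[Proposition~5.3]{CJL}, without having to find a minimizer.

\begin{proposition}\label{prop:pos}
If $g\in\R[\bx]_{2d}$ is first-order SDSOS-convex, $\gamma\in\R$ and $g\ge\gamma$, then $g-\gamma\in\SD$.
\end{proposition}
\begin{proof}
The affine functions $a$ with $g-a\in\SD$ lie below $g$, and by \eqref{eq:tangent} they include all tangents of $g$.
They thus form a lower family with envelope $g$.
It is closed by Lemma~\ref{lem:closed}(ii), so it contains $\gamma$ by Lemma~\ref{lem:env}.
\end{proof}

\section{Exact SOCP relaxations for first-order SDSOS-convex semi-algebraic programs}\label{sect:4}
We work in the setting of \cite[Section~4]{YJL}.
For each $i\in I:=\{0,1,\ldots,m\}$, we are given polynomials $h^i_j\in\R[\bx]_{2d}$ and matrices $A^i_j,B^i_\ell\in S^{q_i}$.
For $\by\in\R^{s_i}$ and $\bz\in\R^{p_i}$, put
\begin{align*}
g^i_\by:=h^i_0+\sum_{j=1}^{s_i}y_jh^i_j,\qquad
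A^i(\by,\bz):=A^i_0+\sum_{j=1}^{s_i}y_jA^i_j+\sum_{\ell=1}^{p_i}z_\ell B^i_\ell.
\end{align*}
It is assumed that
\begin{itemize}
\item[(i)] $\Omega_i:=\{\by\colon A^i(\by,\bz)\in S^{q_i}_{sdd}\text{ for some }\bz\}$ is nonempty and compact;
\item[(ii)] $g^i_\by$ is first-order SDSOS-convex for every $\by\in\Omega_i$.
\end{itemize}
The functions $f_i:=\max_{\by\in\Omega_i}g^i_\by$ are called \emph{first-order SDSOS-convex semi-algebraic}.
The problem is
\begin{align}\label{P}
\inf_{\bx\in\R^n}\{f_0(\bx)\colon f_i(\bx)\le0,\ i=1,\ldots,m\},\tag{${\rm P}$}
\end{align}
and, as in \cite{YJL}, its feasible set $K$ is assumed to be nonempty.

We collect the data in the sets
\begin{align*}
\cP_i:=\{g^i_\by\colon\by\in\Omega_i\},\qquad \cG:=\R_+\cP_1+\cdots+\R_+\cP_m.
\end{align*}
Each $\cP_i$ is compact and convex, because $\Omega_i$ is, and so $\cG$ is a convex cone.
For a set $\cP$ of polynomials, let $\cP^\downarrow$ be the set of affine functions that lie below at least one member of $\cP$.
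The sets $\cP_0^\downarrow$ and $\cG^\downarrow$ are lower families, and they contain all tangents of the members of $\cP_0$ and $\cG$, respectively.
Their envelopes are therefore
\begin{align}\label{eq:env}
\sup_{\varphi\in\cP_0}\varphi=f_0\qquad\text{and}\qquad\sup_{\psi\in\cG}\psi=\delta_K.
\end{align}

\subsection{Computing the optimal value}
The first relaxation of \cite{YJL} is
\begin{align}\label{Qhat}
\sup_{\gamma,\lambda^i_j,z^i_\ell}\quad&\gamma\tag{$\widehat{\rm Q}$}\\
\text{s.t.}\quad&\sum_{i=0}^m\sum_{j=0}^{s_i}\lambda^i_jh^i_j-\gamma\in\SD,\notag\\
&\sum_{j=0}^{s_i}\lambda^i_jA^i_j+\sum_{\ell=1}^{p_i}z^i_\ell B^i_\ell\in S^{q_i}_{sdd},\quad i\in I,\notag\\
&\lambda^0_0=1,\quad\lambda^i_0\ge0,\quad i=1,\ldots,m.\notag
\end{align}
The $i$th matrix constraint can be solved for the $z^i_\ell$ exactly when $\lambda:=(\lambda^i_1,\ldots,\lambda^i_{s_i})$ lies in $\lambda^i_0\Omega_i$.
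For $\lambda^i_0>0$, this follows on dividing by $\lambda^i_0$.
For $\lambda^i_0=0$, the constraint is solvable if $\lambda=0$.
Conversely, its solvability gives $\Omega_i+\R_+\lambda\subseteq\Omega_i$, which forces $\lambda=0$ (this argument is from \cite[Lemma~4.1]{Chieu}).
Hence $\gamma$ is the value of a feasible point of \eqref{Qhat} if and only if
\begin{align}\label{eq:cert}
\varphi+\psi-\gamma\in\SD\quad\text{for some }\varphi\in\cP_0,\ \psi\in\cG.
\end{align}

The first assumption of \cite{YJL} is the following.
\begin{itemize}
\item[{\bf (A1)}] The cone $\bigcup_{\psi\in\cG}{\rm epi}\,\psi^*$ is closed.
\end{itemize}
Here ${\rm epi}\,\psi^*$, the epigraph of the conjugate of $\psi$, is by definition the set of pairs $(\xi,r)$ with $\langle\xi,\cdot\rangle-r\le\psi$.
So {\bf (A1)} says precisely that $\cG^\downarrow$ is closed.

\begin{theorem}[\textbf{Strong duality}]\label{thm1}
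Under {\bf (A1)},
\begin{align*}
\inf\eqref{P}=\max\eqref{Qhat}.
\end{align*}
That is, the two values agree, and the second is attained whenever it is finite.
\end{theorem}
\begin{proof}
It suffices to show that a real number $\gamma$ satisfies \eqref{eq:cert} if and only if $f_0\ge\gamma$ on $K$.

Suppose that $f_0\ge\gamma$ on $K$, and fix $\widehat\bx\in K$.
By \eqref{eq:env}, the lower family $\cA:=\cP_0^\downarrow+\cG^\downarrow$ has envelope $f_0+\delta_K$, which is at least $\gamma$ and is finite at $\widehat\bx$.
To see that $\cA$ is closed, let $a_k+b_k\to c$, where $a_k$ is affine, $a_k\le\varphi_k\in\cP_0$ and $b_k\in\cG^\downarrow$.
Since $b_k(\widehat\bx)\le0$, the numbers $a_k(\widehat\bx)$ are bounded below.
Since $a_k$ is affine and $a_k\le f_0$,
\begin{align*}
2a_k(\widehat\bx)-f_0(2\widehat\bx-\bx)\le a_k(\bx)\le f_0(\bx)\quad\text{for all }\bx.
\end{align*}
So $(a_k)$ is bounded, and along a subsequence $a_k\to a$ and $\varphi_k\to\varphi_\infty\in\cP_0$.
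Then $a\le\varphi_\infty$, while $c-a=\lim b_k\in\cG^\downarrow$ by {\bf (A1)}.
Thus $c\in\cA$.

Lemma~\ref{lem:env} now gives $\gamma\in\cA$, so that $\gamma\le\varphi+\psi$ for some $\varphi\in\cP_0$ and $\psi\in\cG$.
Proposition~\ref{prop:pos}, applied to $\varphi+\psi$, yields \eqref{eq:cert}.

Conversely, \eqref{eq:cert} implies $f_0\ge\varphi+\psi\ge\gamma$ on $K$.
\end{proof}

\begin{remark}\label{rem:minimax}
The same polynomial $\varphi$ must serve for all $\bx$.
In the proof of \cite[Theorem~4.1]{YJL}, it is chosen to attain the maximum defining $f_0(\bx)$, and this choice depends on $\bx$.
The minimax argument of \cite{Chieu} repairs that step.
Here it is not needed, because each member of $\cP_0^\downarrow$ comes with a single polynomial above it.
\end{remark}

\subsection{Recovering optimal solutions}
In view of \eqref{eq:soc}, the second relaxation of \cite{YJL} is
\begin{align}\label{Q}
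\inf_{\bw,Z_0,\ldots,Z_m}\quad&L_\bw(h^0_0)+\langle A^0_0,Z_0\rangle\tag{${\rm Q}$}\\
\text{s.t.}\quad&L_\bw(h^i_0)+\langle A^i_0,Z_i\rangle\le0,\quad i=1,\ldots,m,\notag\\
&L_\bw(h^i_j)+\langle A^i_j,Z_i\rangle=0,\quad i\in I,\ j=1,\ldots,s_i,\notag\\
&\langle B^i_\ell,Z_i\rangle=0,\quad i\in I,\ \ell=1,\ldots,p_i,\notag\\
&Z_i\in(S^{q_i}_{sdd})^*,\ i\in I,\quad\M_d(\bw)\in(S^{s(n,d)}_{sdd})^*,\quad w_{\mathbf 0}=1.\notag
\end{align}
The two middle groups of equations say that there are constants $c_i$, $i\in I$, with
\begin{align}\label{eq:const}
L_\bw(g^i_\by)+\langle A^i(\by,\bz),Z_i\rangle=c_i\quad\text{for all }(\by,\bz)\in\R^{s_i+p_i}.
\end{align}
In these terms, \eqref{Q} minimizes $c_0$ subject to $c_1,\ldots,c_m\le0$ and the last line of constraints.
The second assumption of \cite{YJL} is the following.
\begin{itemize}
\item[{\bf (A2)}] For every $i\in I$, there are $\widehat\by^i$, $\widehat\bz^i$ and a diagonal matrix $D_i$ with positive diagonal for which $D_iA^i(\widehat\by^i,\widehat\bz^i)D_i$ is strictly diagonally dominant.
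\end{itemize}

\begin{theorem}\label{thm2}
Under {\bf (A2)}, we have $\inf\eqref{P}=\inf\eqref{Q}$, and for every optimal solution $(\overline\bw,\overline Z_0,\ldots,\overline Z_m)$ of \eqref{Q} the point
\begin{align*}
\overline\bx:=(L_{\overline\bw}(x_1),\ldots,L_{\overline\bw}(x_n))
\end{align*}
is an optimal solution of \eqref{P}.
If {\bf (A1)} holds as well, then
\begin{align*}
\inf\eqref{P}=\max\eqref{Qhat}=\inf\eqref{Q}.
\end{align*}
\end{theorem}
\begin{proof}
First, let $\bu\in K$ and put $w_\alpha:=\bu^\alpha$.
Then $L_\bw$ is evaluation at $\bu$, $w_{\mathbf 0}=1$, and $\M_d(\bw)=\lceil\bu\rceil_d\lceil\bu\rceil_d^T$ lies in the dual cone.
Fix $i\in I$, and consider the lower family $\cA$ of the functions
\begin{align*}
(\by,\bz)\mapsto-g^i_\by(\bu)-\langle A^i(\by,\bz),Z\rangle-t,\qquad Z\in(S^{q_i}_{sdd})^*,\ t\ge0.
\end{align*}
Where $A^i(\by,\bz)\in S^{q_i}_{sdd}$, its envelope has the finite value $-g^i_\by(\bu)\ge-f_i(\bu)$.
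Elsewhere the envelope is $+\infty$, by separation from the closed convex cone $S^{q_i}_{sdd}$.

Put $\widehat A:=A^i(\widehat\by^i,\widehat\bz^i)$.
For $Z\in(S^{q_i}_{sdd})^*$, assumption {\bf (A2)} gives $\widehat A-\varepsilon Z\in S^{q_i}_{sdd}$ for small $\varepsilon>0$, whence $\langle\widehat A,Z\rangle\ge\varepsilon\langle Z,Z\rangle$.
So the linear map $(Z,t)\mapsto\langle A^i(\cdot,\cdot),Z\rangle+t$ vanishes at no nonzero point of $(S^{q_i}_{sdd})^*\times\R_+$, and $\cA$ is closed by Lemma~\ref{lem:closed}(i).
By Lemma~\ref{lem:env}, $\cA$ contains the constant $-f_i(\bu)$.
This means that \eqref{eq:const} holds for some $Z_i\in(S^{q_i}_{sdd})^*$ with $c_i\le f_i(\bu)$.
Doing this for every $i\in I$ gives a feasible point of \eqref{Q} with value at most $f_0(\bu)$.
Hence $\inf\eqref{Q}\le\inf\eqref{P}$.

Next, let $(\bw,Z_0,\ldots,Z_m)$ be any feasible point of \eqref{Q}, and put $\bu:=(L_\bw(x_1),\ldots,L_\bw(x_n))$.
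On affine functions, $L_\bw$ is evaluation at $\bu$.
On $\SD$ it is nonnegative, by \eqref{eq:gram} and the identity $L_\bw(\lceil\bx\rceil_d^TQ\lceil\bx\rceil_d)=\langle Q,\M_d(\bw)\rangle$.
So, whenever $A^i(\by,\bz)\in S^{q_i}_{sdd}$, relations \eqref{eq:tangent} and \eqref{eq:const} give
\begin{align}\label{eq:jensen}
g^i_\by(\bu)=L_\bw(T_\bu g^i_\by)\le L_\bw(g^i_\by)\le c_i.
\end{align}
Thus $f_i(\bu)\le c_i$ for all $i\in I$.
In particular, $\bu\in K$ and $f_0(\bu)\le c_0$.
This proves $\inf\eqref{P}\le\inf\eqref{Q}$.
For an optimal solution of \eqref{Q}, it gives $\overline\bx\in K$ and $f_0(\overline\bx)\le\inf\eqref{Q}=\inf\eqref{P}$.
The last assertion follows from Theorem~\ref{thm1}.
\end{proof}

\begin{remark}
The first half of this proof follows the standard closed-image approach to conic duality.
The first inequality in \eqref{eq:jensen} is the Jensen-type inequality of \cite[Proposition~6.1]{CJL}, which goes back to \cite{Lasserre} for SOS-convex polynomials; we have used the classical proof by a tangent at the mean.
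\end{remark}

\subsection{An illustrative example}
The next problem is covered by Theorem~\ref{thm2} but not by \cite[Theorem~4.2]{YJL}.

\begin{example}
Consider $\inf\{x\colon x^2\le0\}$, whose value is $0$.
Take $d=1$, $h^0_0=x$, $h^1_0=x^2$ and, for $i=0,1$,
\begin{align*}
h^i_1=0,\qquad A^i(y)=\begin{pmatrix}1&y\\y&1\end{pmatrix},\qquad\Omega_i=[-1,1].
\end{align*}
Assumption {\bf (A2)} holds at $y=0$.
Assumption {\bf (A1)} fails: the functions $x-1/k\le kx^2/4$ lie in $\cG^\downarrow$, and their limit $x$ does not.
Indeed, \eqref{Qhat} does not attain the value $0$, since no polynomial $x+\lambda x^2$ is nonnegative.
On the other hand, \eqref{Q} minimizes $w_1+{\rm tr}\,Z_0$ subject to $w_1^2\le w_2\le-{\rm tr}\,Z_1$, over diagonal positive semidefinite $Z_0$ and $Z_1$.
Its solution is $\overline\bw=(1,0,0)$, $\overline Z_0=\overline Z_1=0$, which returns the minimizer $\overline x=0$.
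\end{example}

\section{Applications to robust optimization}\label{sect:5}
Following \cite[Section~5]{YJL}, consider
\begin{align}\label{RP}
\inf_{\bx\in\R^n}\{f_0(\bx)\colon g^i_\by(\bx)\le0\text{ for all }\by\in\mathcal U_i,\ i=1,\ldots,m\}.\tag{${\rm RP}$}
\end{align}
Here $f_0$ and $h^i_0,\ldots,h^i_{t_i}$ are first-order SDSOS-convex polynomials in $\R[\bx]_{2d}$, the remaining $h^i_j$ are affine, and the uncertainty sets
\begin{align*}
\mathcal U_i:=\Big\{\by\in\R^{s_i}\colon A^i_0+\sum_{j=1}^{s_i}y_jA^i_j\in S^{q_i}_{sdd},\ y_1,\ldots,y_{t_i}\ge0\Big\}
\end{align*}
are nonempty and compact.
This is an instance of \eqref{P}.
Indeed, $g^i_\by$ is first-order SDSOS-convex for $\by\in\mathcal U_i$, and $\by\in\mathcal U_i$ exactly when the block diagonal matrix ${\rm diag}(y_1,\ldots,y_{t_i},A^i_0+\sum_jy_jA^i_j)$ is scaled diagonally dominant.
For the objective, take $s_0=p_0=0$ and let $A^0_0$ be the $2\times2$ identity.
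Then $Z_0$ only adds ${\rm tr}\,Z_0\ge0$ to the objective of \eqref{Q}, and may be set to zero.
Theorems~\ref{thm1} and~\ref{thm2} give the following form of \cite[Corollary~5.1]{YJL}, whose second part no longer needs a closed cone.

\begin{corollary}
Form \eqref{Qhat}, \eqref{Q}, {\bf (A1)} and {\bf (A2)} with the above data.
\begin{itemize}
\item[{\rm (i)}] Under {\bf (A1)}, $\inf\eqref{RP}=\max\eqref{Qhat}$.
\item[{\rm (ii)}] Under {\bf (A2)}, $\inf\eqref{RP}=\inf\eqref{Q}$, and the first-order moments of any optimal solution of \eqref{Q} form an optimal solution of \eqref{RP}.
\end{itemize}
\end{corollary}

\section{Conclusions}\label{sect:6}
We have derived the exact SOCP relaxations of \cite{YJL} from two facts.
A first-order SDSOS-convex polynomial exceeds each of its tangents by an SDSOS polynomial, and a closed lower family with a somewhere finite envelope contains every constant below that envelope.
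The argument also separates the roles of the two assumptions: {\bf (A1)} closes the family that yields multipliers for \eqref{Qhat}, and {\bf (A2)} closes the families that lift feasible points to \eqref{Q}.

\end{document}
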